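\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbf Z}
\newcommand{\hg}{\hat\gamma}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{Sharp finite-sample bounds for the interacting particle system method, with or without memorization, in terms of its asymptotic variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The interacting particle system method (IPS) and its version with memorization (IPS+M) are tuned and compared through the relative variance $\sigma^2$ of their central limit theorem. For the concentrated piecewise deterministic Markov processes (PDMPs) used in reliability, an affordable number $N$ of particles may be far from the asymptotic regime. We determine what $\sigma^2$ guarantees for finite $N$. We assume multinomial selection at every step, a nonnegative target function, and nonnegative integrable potentials that do not discard trajectories contributing to the target. No boundedness or mixing condition is needed.

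We prove that the mean relative error is at most $(6\sigma+3\sigma^2)/\sqrt N$, whatever the number $n$ of steps. Thus a population of order $\sigma^2+\sigma^4$ always suffices, and the fourth power cannot be improved. More precisely, for $s\ge1$, the population that ensures a mean relative error of $1/2$ on all $n$-step models with $\sigma^2\le s$ is, up to absolute constants,
\[
\frac{s\,\min(s,n)}{\log^2\big(2+\min(n,s^2/n)\big)} .
\]
The lower bound is attained by concentrated PDMPs with a random initial state. When $n\le s$, it holds on these processes for every choice of potentials and of selection rule.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The failure of a highly reliable industrial system is too rare to be studied by plain Monte Carlo simulation. The interacting particle system method (IPS) \cite{DMG} addresses this difficulty by alternating two operations on a population of $N$ trajectories. A selection step replicates the trajectories favored by some potential functions, and a propagation step extends them over a short time interval. Under the name of sequential Monte Carlo, the same algorithm is a standard tool in filtering and Bayesian computation.

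Chraibi, Dutfoy, Galtier and Garnier \cite{CDGG} observed that the IPS performs poorly on \emph{concentrated} piecewise deterministic Markov processes (PDMPs), for which one trajectory carries almost all the probability of each propagation. Using the memorization technique of Labeau \cite{Labeau}, they designed the IPS+M method, which treats this trajectory exactly and samples only the others. They proved a central limit theorem (CLT) for it, with a variance no larger than that of the IPS. They also identified the potentials that minimize the variance of the IPS \cite{CDGGopt}.

These results describe a fixed model as $N\to\infty$. A practitioner needs the value of $N$ from which they can be trusted, and for a concentrated PDMP this is a real concern, because the events that matter may have probability below $1/N$. Let $p$ be the quantity to estimate, $\hat p$ its estimator, and $\sigma^2$ the asymptotic variance of $\sqrt N(\hat p/p-1)$. For independent samples, Chebyshev's inequality says that a large multiple of $\sigma^2$ samples is enough. We ask what replaces this inequality when the particles interact.

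The available finite-sample results involve other quantities. The variance bound of C\'erou, Del Moral and Guyader \cite{CDMG} uses uniform bounds on the Feynman--Kac semigroup, and Whiteley, Kantas and Jasra \cite{WKJ} use drift conditions. The bounds of \cite{MMS,LCV} concern samplers whose kernels mix. The closest result is due to Golowich et al.\ \cite[Theorem 1.1]{Gol}. Suppose that the conditional expectation of the target grows by a factor at most $C_{\rm act}$ in one step, and that the $\chi^2$ divergences between the ideal and the actual intermediate laws are at most $C_\chi$. They show that the total variation error of a sampled trajectory is then at most $n\sqrt{C_{\rm act}(1+C_\chi)/N}$, where $n$ is the number of steps, and they give variants under tail conditions. For importance sampling without selection, the required sample size was determined by Chatterjee and Diaconis \cite{CD}.

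We show that $\sigma^2$ alone controls the error. Assume multinomial selection at every step, a nonnegative target function, and nonnegative integrable potentials that do not discard trajectories contributing to $p$. Then, for the IPS and the IPS+M, and for all $N$ and $n$,
\[
\E\Big|\frac{\hat p}{p}-1\Big|\le\frac{6\sigma+3\sigma^2}{\sqrt N},
\qquad
\E\Big[\frac{\hat p}{p}\log\frac{\hat p}{p}\Big]\le\frac{\sigma^2}{\sqrt N}.
\]
Any bound on the asymptotic variance therefore becomes a finite-sample guarantee. The first inequality asks for $\sigma^4$ particles when $\sigma$ is large, and this is unavoidable in the worst case. We determine, up to absolute constants, the worst-case population for every number of steps and every bound $s\ge1$ on $\sigma^2$. The extremal models are concentrated PDMPs with a random initial state. On some of them the optimal asymptotic variance is at most $s$, yet no potentials and no selection rule succeed with fewer than a constant times $s^2/\log^2s$ particles. The same results improve the bound of \cite[Theorem 1.1]{Gol} by a factor of order $\log n$, and show that the $n^2$ particles it requires are necessary up to logarithms.

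Our proofs start from two classical tools. One is the martingale decomposition of \cite{DM}. The other is the description of the population seen from a size-biased lineage, which underlies \cite{LPP}, the expansion of \cite{CDMG} and conditional particle filters \cite{ADH,ALV,HR}. The new steps are a bound on the conditional variance that eliminates the total weight of the population (Lemma \ref{lem:var}), a multiplicative control of the weight created by a lineage (Section \ref{sec:n}), and the extremal models.

Section \ref{sec:model} describes the model and Section \ref{sec:ips} the two methods. Section \ref{sec:free} proves the bounds that do not depend on $n$, and Section \ref{sec:n} refines them for a given $n$. Section \ref{sec:low} proves optimality on a standby system.

\section{A model of the system}\label{sec:model}

The state $Z_t$ of the system is a PDMP \cite{Davis}. It follows a deterministic flow, and it jumps either spontaneously or when it reaches a boundary, where a component may fail on demand. Following \cite{CDGG}, we call it concentrated when spontaneous jumps and failures on demand are unlikely.

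Fix times $0=\tau_0<\dots<\tau_n$ and let $\Z_k$ be the trajectory on $[0,\tau_k]$. Let $V_k(\cdot|x)$ be the law of $\Z_{k+1}$ given $\Z_k=x$. The \emph{preponderant} extension $a(x)$ is the one without spontaneous jump or failure on demand. We write $\alpha(x)$ for its probability and $\bar V_k(\cdot|x)$ for $V_k(\cdot|x)$ conditioned to avoid it. Our upper bounds use only that $(\Z_k)$ is a Markov chain, so they are not restricted to PDMPs.

For a function $h\ge0$ we want to estimate
\[
p=\E[h(\Z_n)]\in(0,\infty),\qquad\text{and we set}\qquad q_k=\E[h(\Z_n)\,|\,\Z_k].
\]
In reliability assessment $h$ is the indicator of the failing trajectories.

\section{The IPS and IPS+M methods}\label{sec:ips}

\subsection{A Feynman--Kac model}

Let $G_0,\dots,G_{n-1}\ge0$ be the potential functions and $U_k=\prod_{i\le k}G_i(\Z_i)$. Our only assumption is
\begin{equation}
\E[U_k]<\infty\ \text{ for } k<n,\qquad h(\Z_n)=0\ \text{ almost surely on }\{U_{n-1}=0\}.\tag{A}
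\end{equation}
By a \emph{model} we mean a process, a subdivision, a function $h$ and potentials satisfying (A). Put $G_n=h/U_{n-1}$, with value $0$ where $U_{n-1}=0$, so that $U_n=h$. Define
\[
\gamma_k(f)=\E[U_kf(\Z_k)],\qquad Q_kf(x)=\int G_{k+1}(y)f(y)\,V_k(dy|x),
\]
and $Q_{j,k}=Q_j\cdots Q_{k-1}$, with $Q_{k,k}$ the identity. Then $\gamma_k=\gamma_jQ_{j,k}$ and $\gamma_n(1)=p$.

\subsection{The algorithms and their estimator}

A trajectory $x$ selected at step $k$ is propagated into a random probability measure
\[
\zeta=\delta_{Z'}\quad\text{(IPS)},\qquad \zeta=\alpha(x)\,\delta_{a(x)}+(1-\alpha(x))\,\delta_{\bar Z}\quad\text{(IPS+M)},
\]
where $Z'\sim V_k(\cdot|x)$ and $\bar Z\sim\bar V_k(\cdot|x)$. Its \emph{offspring} is the weighted measure $\xi=G_{k+1}\zeta$. We write $P_k(x,d\xi)$ for the law of $\xi$ and $\E_x$ for the corresponding expectation. In both cases $\E_x[\xi(f)]=Q_kf(x)$.

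Start from $\hg_0=\gamma_0$. Given $\hg_k$, with total weight $W_k=\hg_k(1)$, proceed as follows.
\begin{itemize}
\item \textbf{Selection.} Draw $x^1,\dots,x^N$ independently from $\hg_k/W_k$.
\item \textbf{Propagation.} Draw independent offspring $\xi^1,\dots,\xi^N$ and set $\hg_{k+1}=\frac{W_k}{N}\sum_{i=1}^N\xi^i$.
\end{itemize}
If $W_k=0$, all later measures are zero. The estimator is $\hat p=\hg_n(1)$. By induction $\E[\hg_k(f)]=\gamma_k(f)$, so it is unbiased.

For a deterministic initial state these are the two algorithms of \cite{CDGG}. Indeed, adding the offspring of the copies of $x$ gives one atom at $a(x)$ and one conditioned extension per copy, which is their propagation of a cluster. For a random initial state, the first selection draws directly from its law weighted by $G_0$.

\subsection{The asymptotic variance}

Let $\zeta$ be the propagation of $\Z_k$. We define
\begin{equation}\label{eq:sigma}
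\sigma^2=\sum_{k=0}^{n-1}v_k,\qquad v_k=\frac{\E[U_k]}{p^2}\,\E\Big[\frac{\zeta(q_{k+1})^2}{U_k}\Big]-1,
\end{equation}
where the ratio is zero on $\{U_k=0\}$. When $h$ is bounded and the potentials are bounded above and away from zero, $\sigma^2$ is the variance in the CLT for $\sqrt N(\hat p/p-1)$ \cite{DM,CDGG}. We use only the formula, and we assume that $\sigma^2<\infty$. By Jensen's inequality, $v_k$ is no larger for the IPS+M than for the IPS.

Multiplying the $G_k$ by constants changes neither $\hat p/p$ nor $\sigma^2$. In Sections \ref{sec:free} and \ref{sec:n} we therefore normalize them so that $\gamma_k(1)=1$ for all $k\le n$. With
\[
u_k=Q_{k,n}1,\qquad Y=\xi(u_{k+1}),
\]
we have $\E_x[Y]=u_k(x)$. When $x\sim\gamma_k$, the variable $Y$ has mean $1$ and variance $v_k$.

\subsection{The issue with a finite number of particles}

The comparison of variances proved in \cite{CDGG} is asymptotic, and it does not extend to finite $N$.

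\begin{Proposition}
There is a family of two-step concentrated models, indexed by $\varepsilon\in(0,1)$, on which the IPS+M has a strictly larger variance than the IPS for every $N$. For fixed $N$ and $\varepsilon\to0$, the ratio $\hat p/p$ tends in probability to $1$ for the IPS and to $0$ for the IPS+M.
\end{Proposition}

\begin{proof}
During the first step the process follows $a$ with probability $1-\varepsilon$ and another trajectory $b$ otherwise. The second step is deterministic. Take $h=1$, $G_0=1$, $G_1(a)=1$ and $G_1(b)=g=\varepsilon^{-2}$. Then $\hg_1=(1-\beta)\delta_a+g\beta\delta_b$, where $\beta=\varepsilon$ for the IPS+M and $N\beta$ is binomial $(N,\varepsilon)$ for the IPS. Given $\beta$, the estimator has mean $1$ and variance $(g+g^{-1}-2)\beta(1-\beta)/N$. So the variance of the IPS is $1-1/N$ times that of the IPS+M.

Let $\varepsilon\to0$. With probability tending to one, the IPS has $\beta=0$ and returns $1$, while the IPS+M selects only $b$ and returns $\varepsilon+(1-\varepsilon)\varepsilon^2$.
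\end{proof}

What does carry over to finite $N$ is the guarantee below, which improves whenever $\sigma^2$ decreases.

\section{Error bounds for an arbitrary number of steps}\label{sec:free}

\subsection{The martingale and its conditional variance}

Let $\mathcal F_k$ be generated by the draws made before step $k$. Put
\[
M_k=\hg_k(u_k),\qquad d_k(x)=\E_x[(Y-1)^2],\qquad D_k=\hg_k(d_k).
\]
Then $M_0=1$, $M_n=\hat p/p$ and $\E[D_k]=v_k$.

\begin{Lemma}\label{lem:var}
The sequence $(M_k)$ is a nonnegative martingale, and
\[
\Var(M_{k+1}|\mathcal F_k)\le\frac1N\Big(M_kD_k+\frac{D_k^2}{4}\Big).
\]
\end{Lemma}

\begin{proof}
Let $S_k=\int\E_x[Y^2]\,\hg_k(dx)$. Given $\mathcal F_k$, the variable $M_{k+1}$ is $W_k/N$ times a sum of $N$ independent variables with mean $M_k/W_k$ and second moment $S_k/W_k$. It thus has mean $M_k$ and variance $(W_kS_k-M_k^2)/N$. Expanding the square in $d_k$ gives $W_k+S_k=2M_k+D_k$. Hence $W_kS_k\le(M_k+D_k/2)^2$.
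\end{proof}

The CLT amounts to replacing $W_kS_k$ by the product of the expectations, although the two factors may be strongly correlated. The lemma avoids this product and leaves only $D_k$, whose mean is known exactly.

\subsection{The two inequalities}

\begin{Theorem}\label{thm:free}
For every model, both methods and all $N\ge1$,
\begin{equation}\label{eq:free}
\E\Big|\frac{\hat p}{p}-1\Big|\le\frac{6\sigma+3\sigma^2}{\sqrt N},
\qquad
\E\Big[\frac{\hat p}{p}\log\frac{\hat p}{p}\Big]\le\frac{\sigma^2}{\sqrt N}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $B=\sum_k\Var(M_{k+1}|\mathcal F_k)$ and $\mu=\E[\max_k|M_k-1|]<\infty$. We recall the classical bound $\mu\le3\E[\sqrt B]$ \cite{Neveu}. Stop the martingale just before the sum of its conditional variances exceeds $t^2$. Doob's inequality gives
\[
\Prob\big(\max_k|M_k-1|>t\big)\le\Prob(B>t^2)+t^{-2}\,\E[\min(B,t^2)],
\]
and integration over $t>0$ gives the bound.

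Let $D=\sum_kD_k$, so that $\E[D]=\sigma^2$. By Lemma \ref{lem:var},
\[
\sqrt{NB}\le\big(D\max_kM_k\big)^{1/2}+D/2 .
\]
The Cauchy--Schwarz inequality then yields
\[
\mu\le\frac3{\sqrt N}\Big(\sigma\sqrt{1+\mu}+\frac{\sigma^2}2\Big)\le\frac{3\sigma}{\sqrt N}\Big(1+\frac\mu2\Big)+\frac{3\sigma^2}{2\sqrt N}.
\]
If $3\sigma\le\sqrt N$, this implies the first inequality. Otherwise it follows from $\E|M_n-1|\le2$.

On $\{M_k>0\}$, apply Jensen's inequality under the conditional law with density $M_{k+1}/M_k$. With Lemma \ref{lem:var} we get
\begin{align*}
\E\Big[M_{k+1}\log\frac{M_{k+1}}{M_k}\,\Big|\,\mathcal F_k\Big]
&\le M_k\log\Big(1+\frac{D_k}{NM_k}+\frac{D_k^2}{4NM_k^2}\Big)\\
&\le2M_k\log\Big(1+\frac{D_k}{2\sqrt NM_k}\Big)\le\frac{D_k}{\sqrt N}.
\end{align*}
On $\{M_k=0\}$ we have $M_{k+1}=0$. Hence $\E[M_{k+1}\log M_{k+1}]\le\E[M_k\log M_k]+v_k/\sqrt N$, and we sum over $k$.
\end{proof}

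The proof uses only unbiasedness and an upper bound on the conditional variance. It therefore also covers residual and stratified selection, whose conditional variance is at most the multinomial one \cite{DCM}, with $\sigma^2$ still given by \eqref{eq:sigma}.

The theorem also controls the failure scenarios produced by the algorithm.

\begin{Corollary}\label{cor:sample}
Let $\pi=\gamma_n/p$. Let $\hat\pi$ be the law of a trajectory drawn from $\hg_n/\hat p$, a cemetery point being returned if $\hat p=0$. Then
\[
\|\hat\pi-\pi\|_{TV}\le\tfrac12\,\E|\hat p/p-1|,\qquad {\rm KL}(\pi\,\|\,\hat\pi)\le\sigma^2/\sqrt N .
\]
\end{Corollary}

\begin{proof}
Weight the joint law of the particle system and of the drawn trajectory by $M_n$. By unbiasedness, the trajectory then has law $\pi$. The weighted law is at total variation distance $\frac12\E|M_n-1|$ from the original one, and its relative entropy is $\E[M_n\log M_n]$. Neither quantity increases when we pass to marginals.
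\end{proof}

\section{Error bounds for a given number of steps}\label{sec:n}

For $s\ge1$ and $n\ge1$ we write
\[
K=\min(s,n),\qquad R=\min\Big(n,\frac{s^2}n\Big)=\frac{sK}{\max(s,n)},\qquad \Phi(s,n)=\frac{sK}{\log^2(2+R)} .
\]

\begin{Theorem}\label{thm:n}
There is an absolute constant $C$ such that, for both methods, every $n$-step model with $\sigma^2\le s$ and all $N\ge1$,
\[
\E\Big|\frac{\hat p}p-1\Big|\le C\sqrt{\frac{\Phi(s,n)}{N}} .
\]
\end{Theorem}

The idea is to discard a small set of lineages and to bound the variance contributed by the others.

\subsection{The population seen from a lineage}

Let each particle record its lineage $\omega_k=(x_0,\xi_0,\dots,x_{k-1},\xi_{k-1},x_k)$, where $x_{j+1}$ is an atom of $\xi_j$. An offspring $\xi$ of $\omega_k$ is regarded as a measure on lineages through the map $y\mapsto(\omega_k,\xi,y)$. This does not change the algorithm, and we keep the notation $\hg_k,\gamma_k,Q_k$ for the lifted objects. In particular
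\[
\Prob^*:=\gamma_n=\gamma_0(dx_0)\,P_0(x_0,d\xi_0)\,\xi_0(dx_1)\cdots P_{n-1}(x_{n-1},d\xi_{n-1})\,\xi_{n-1}(dx_n)
\]
is a probability measure on lineages. Put $Y_k=\xi_k(u_{k+1})$. Under $\Prob^*$ the pair $(\omega_k,\xi_k)$ has law $Y_k\,\gamma_k(d\omega_k)P_k(x_k,d\xi_k)$. So $Y_k>0$ almost surely, and since $y(y-2)_+\le(y-1)^2$,
\begin{equation}\label{eq:Y}
\E^*[Y_k]=1+v_k,\qquad \E^*[(Y_k-2)_+]\le v_k .
\end{equation}

Along a lineage, define measures $\Lambda_k$, depending on $\omega_k$, by
\begin{equation}\label{eq:Lambda}
\Lambda_0=\gamma_0,\qquad w_k=\Lambda_k(1),\qquad \Lambda_{k+1}=\Big(1-\frac1N\Big)\Lambda_kQ_k+\frac{w_k}N\,\xi_k .
\end{equation}
The following identity says that $\Lambda_k$ is the mean population seen from that lineage. It is a form of the two-particle expansions of \cite{CDMG,ALV}.

\begin{Lemma}\label{lem:palm}
For all $f,g\ge0$, we have $\E[\hg_k(f)\hg_k(g)]=\int f(\omega_k)\,\Lambda_k(g)\,\gamma_k(d\omega_k)$.
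\end{Lemma}

\begin{proof}
This holds for $k=0$ because $\hg_0$ is deterministic. Let $\psi(\omega)=\E_\omega[\xi(f)\xi(g)]$. Separating the pairs of distinct draws from the diagonal gives
\[
\E[\hg_{k+1}(f)\hg_{k+1}(g)|\mathcal F_k]=\Big(1-\frac1N\Big)\hg_k(Q_kf)\,\hg_k(Q_kg)+\frac1N\,\hg_k(\psi)\,\hg_k(1).
\]
By the induction hypothesis, applied to $(Q_kf,Q_kg)$ and to $(\psi,1)$, the expectation equals
\[
\int\gamma_k(d\omega_k)\,P_k(x_k,d\xi_k)\,\xi_k(f)\Big[\Big(1-\frac1N\Big)\Lambda_k(Q_kg)+\frac{w_k}N\,\xi_k(g)\Big].
\]
This is the claim at step $k+1$.
\end{proof}

Dropping the factors $1-1/N$ in \eqref{eq:Lambda}, we obtain, for $g\ge0$,
\begin{equation}\label{eq:unroll}
\Lambda_k(g)\le\gamma_k(g)+\frac1N\sum_{j<k}w_j\,\xi_j(Q_{j+1,k}\,g).
\end{equation}
Let $H_k=\frac1N\sum_{j<k}w_jY_j$. If $F$ is the indicator of a set of lineages, then $Q_{j+1,n}F\le u_{j+1}$, so $\Lambda_n(F)\le\E^*[F]+H_n$. Lemma \ref{lem:palm} gives
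\begin{equation}\label{eq:trunc}
\Var\big(\hg_n(F)\big)\le\E^*[F\,H_n].
\end{equation}

\subsection{The weight created by a lineage}

Let $b_k=\min(v_k,1)$.

\begin{Lemma}\label{lem:H}
There are functions $\rho_k\ge0$ of the lineage such that $\Prob^*(\rho_k>t)\le b_k/t$ for all $t>0$, and $H_n\le Ae^{L}$ almost surely under $\Prob^*$, where
\[
A=\frac3N\sum_{k<n}Y_k,\qquad L=\sum_{k<n}\log\Big(1+\frac{(2+\rho_k)Y_k}N\Big).
\]
\end{Lemma}

\begin{proof}
Take $g_k=d_k$ if $v_k\le1$, and $g_k=1$ otherwise. Since $1\le2y+(y-1)^2$, in both cases
\[
1\le2u_k+g_k,\qquad \gamma_k(g_k)=b_k .
\]
Fix $k$. For $j<k$ let $T_j=\xi_j(Q_{j+1,k}\,g_k)/Y_j$, and let $\rho_k=\max_{j<k}T_j$, with $\rho_0=0$.

Under $\Prob^*$, given $(\omega_j,\xi_j)$, the pair $(x_{j+1},\xi_{j+1})$ has law
\[
\frac{Y_{j+1}}{Y_j}\,\xi_j(dx_{j+1})\,P_{j+1}(x_{j+1},d\xi_{j+1}).
\]
In the conditional expectation of $T_{j+1}$, the factor $Y_{j+1}$ cancels wherever it is positive, so this expectation is at most $T_j$. Likewise $\E^*[T_0]\le\gamma_0(Q_{0,k}g_k)=b_k$. Thus $(T_j)_{j<k}$ is a nonnegative supermartingale, and the maximal inequality gives the tail bound on $\rho_k$.

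By \eqref{eq:unroll}, $\Lambda_k(u_k)\le1+H_k$ and $\Lambda_k(g_k)\le b_k+\rho_kH_k$. Hence $w_k\le3+(2+\rho_k)H_k$, and
\[
H_{k+1}\le\Big(1+\frac{(2+\rho_k)Y_k}N\Big)H_k+\frac{3Y_k}N .
\]
Iterating from $H_0=0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:n}}

If $R<1$, then $K=s$ and $\Phi\ge s^2/\log^23$, so Theorem \ref{thm:free} suffices. Assume $R\ge1$ and set
\[
\theta=\frac{n+s}N,\qquad z=\sqrt{\frac{sK}N},\qquad\text{so that}\qquad\theta\le\frac{2z^2}R .
\]
If $\theta>1$, then $\Phi/N\ge R/(2\log^2(2+R))$ is bounded below by an absolute constant, and the trivial bound $\E|M_n-1|\le2$ suffices. Assume $\theta\le1$, so that $n\le N$.

We first bound $\E^*[L]$. Since $(2+\rho_k)Y_k\le2Y_k+2\rho_k+\rho_k(Y_k-2)_+$ and $t\mapsto\log(1+t)$ is subadditive, there are three contributions. By \eqref{eq:Y}, the first is at most $2\theta$. For the other two we use
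\[
\E^*[\log(1+X)]=\int_0^\infty\Prob^*(X>t)\,\frac{dt}{1+t},\qquad \sum_kb_k\le K .
\]

For the second, $\Prob^*(2\rho_k>Nt)\le\min(1,2b_k/(Nt))\le(2b_k/(Nt))^{3/4}$. As $\int_0^\infty t^{-3/4}(1+t)^{-1}dt=\pi\sqrt2$, H\"older's inequality gives
\[
\sum_k\E^*\Big[\log\Big(1+\frac{2\rho_k}N\Big)\Big]\le7.5\,\frac{n^{1/4}K^{3/4}}{N^{3/4}}\le7.5\,z .
\]
The last step uses $n\le N$ and $1\le K\le s$.

For the third, Lemma \ref{lem:H}, \eqref{eq:Y} and Markov's inequality give
\[
\Prob^*\big(\rho_k(Y_k-2)_+>Nt\big)\le\inf_{\lambda>0}\Big(\frac{b_k}\lambda+\frac{\lambda v_k}{Nt}\Big)=2\sqrt{\frac{b_kv_k}{Nt}} .
\]
As $\int_0^\infty t^{-1/2}(1+t)^{-1}dt=\pi$, this contribution is at most $2\pi\sum_k\sqrt{b_kv_k/N}\le2\pi z$. Altogether $\E^*[L]\le2\theta+14z$.

Now let $\ell=\frac12\log(2+R)$ and let $F$ be the indicator of $\{L\le\ell\}$. By \eqref{eq:trunc}, Lemma \ref{lem:H} and \eqref{eq:Y},
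\[
\Var\big(\hg_n(F)\big)\le e^\ell\,\E^*[A]\le3\theta e^\ell .
\]
The remainder $\hg_n(1-F)$ is nonnegative, with mean $\Prob^*(L>\ell)\le(2\theta+14z)/\ell$. Therefore
\[
\E|M_n-1|\le\sqrt{3\theta e^\ell}+\frac{2(2\theta+14z)}\ell .
\]
Finally $\theta\le\sqrt\theta\le z\sqrt{2/R}$. The first term is thus at most $\sqrt6\,z\,(2+R)^{1/4}R^{-1/2}$. For $R\ge1$, both terms are at most an absolute constant times $z/\log(2+R)=\sqrt{\Phi/N}$. \qed

\medskip
Under the hypotheses of \cite[Theorem 1.1]{Gol}, namely
\[
q_{k+1}\le C_{\rm act}\,q_k,\qquad \E[U_k]\,\E[q_k^2/U_k]\le(1+C_\chi)\,p^2,
\]
formula \eqref{eq:sigma} gives $\sigma^2\le nC_{\rm act}(1+C_\chi)$. Theorem \ref{thm:n} and Corollary \ref{cor:sample} then give their bound divided by $\log(2+n)$, up to a constant.

\section{Optimality for concentrated PDMPs}\label{sec:low}

\subsection{A standby system}

Let $m,J,r$ be integers and $\varepsilon\in(0,1)$. We use $n=m+Jr$ steps of unit length. The level of a reservoir rises deterministically from one of $J$ equally likely initial values. We call the index $j$ of this value the \emph{type} of the trajectory.

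In type $j$ the level reaches an alarm threshold during step $m+(j-1)r$. From then on $r$ standby valves are called in turn, one per step. Each fails on demand with probability $\varepsilon$, independently of the others. The system is safe for good as soon as a valve opens, and it fails if all $r$ valves fail. This is the system that we use for the IPS.

For the IPS+M, a called valve opens on time with probability $1-\varepsilon$, opens late but harmlessly with probability $\varepsilon(1-\varepsilon)$, and fails with probability $\varepsilon^2$. Memorization removes the first outcome, so a sampled extension again shows a failure with probability $\varepsilon$.

In both cases, at a call, $\zeta(q_{k+1})$ equals $q_k/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. Without a call it equals $q_k$. We choose the potentials so that
\[
U_k=Jq_k\ \text{ if a valve is called during step }k,\qquad U_k=q_k\ \text{ otherwise}.
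\]
For $k<m$ we have $U_k=p$ and $v_k=0$. For $k\ge m$ exactly one type can have a call, and each type contributes $p/J$ to $\E[q_k]$. Hence
\[
\E[U_k]<2p,\qquad \E\Big[\frac{\zeta(q_{k+1})^2}{U_k}\Big]\le p+\frac{p}{\varepsilon J^2},
\]
and so
\begin{equation}\label{eq:sigmastandby}
\sigma^2\le Jr+\frac{2r}{\varepsilon J}.
\end{equation}
The bound on $\E[U_k]$ is strict, so the value $0$ of $U_k$ on safe trajectories may be replaced by a small positive constant. Nothing below changes, and the usual CLT then applies.

\begin{Lemma}\label{lem:extinct}
For the standby system with $m\ge1$ and these potentials,
\[
\Prob(\hat p>0)\le\min\Big(J,\,1+\frac{2N}m\Big)(N\varepsilon)^r .
\]
The bound $\Prob(\hat p>0)\le J(N\varepsilon)^r$ holds for every $m\ge0$, all potentials, and every selection rule that propagates at most $N$ trajectories per step.
\end{Lemma}

\begin{proof}
A failing trajectory of type $j$ appears only if, at each of the $r$ steps where this type calls a valve, some sampled extension shows a failure. Given the past, each of these events has probability at most $N\varepsilon$. Thus $\Prob(\hat p>0)$ is at most $(N\varepsilon)^r$ times the mean number of types present after $m$ steps. This number is at most $J$.

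With our potentials, the selections at steps $1,\dots,m-1$ are uniform, and we use the classical count of ancestors in the Wright--Fisher model. The case $N=1$ is trivial, so let $N\ge2$. Let $X_i$ be the number of distinct ancestors, $i$ generations back, of the particles selected at step $m-1$. Then $X_0=N$ and
\[
\E[X_{i+1}-1\,|\,X_i]=(N-1)\Big(1-\Big(1-\frac1N\Big)^{X_i-1}\Big)\le(N-1)\Big(1-e^{-(X_i-1)/(N-1)}\Big).
\]
Put $y_i=(\E[X_i]-1)/(N-1)$. By concavity, $y_{i+1}\le1-e^{-y_i}\le2y_i/(2+y_i)$, whence $y_i\le2/(2+i)$. The mean number of types is therefore at most $\E[X_{m-1}]\le1+2N/m$.
\end{proof}

As an illustration, take $\varepsilon=10^{-6}$, $J=1000$, $r=5$ and $N=10^5$. By \eqref{eq:sigmastandby}, the CLT predicts a relative standard deviation below $0.39$. By Lemma \ref{lem:extinct}, the estimator is exactly zero with probability at least $0.99$.

The reason is that the asymptotic variance adds the costs of the $r$ calls and averages them over the types. At finite $N$, the chances that a type survives its successive calls are multiplied.

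\subsection{The required number of particles}

\begin{Theorem}\label{thm:low}
Let $s\ge1$ and $n\ge1$ satisfy $\Phi=\Phi(s,n)\ge800$. For each of the two methods there is an $n$-step standby system with $\varepsilon\le100/\Phi$ and $\sigma^2\le s$ such that
\[
\Prob(\hat p=0)\ge\frac34\qquad\text{for every } N\le\frac{\Phi}{800}.
\]
If $n\le s$, this conclusion holds on the same system for all potentials and for every selection rule that propagates at most $N$ trajectories per step.
\end{Theorem}

\begin{proof}
Suppose first that $K<8$, so that $\Phi\le17s$. Take $J=r=1$, $m=n-1$ and $\varepsilon=1/(1+s)$. Then \eqref{eq:sigma} gives $\sigma^2=1/\varepsilon-1=s$, and $\Prob(\hat p>0)\le N\varepsilon\le1/8$.

Suppose now that $K\ge8$, and take
\[
r=\lceil\log(2+R)\rceil,\qquad J=\Big\lfloor\frac K{2r}\Big\rfloor,\qquad m=n-Jr,\qquad\varepsilon=\frac{4r}{sJ}.
\]
Since $R\le K$, we have $r\le1+\log(2+K)\le K/2$, and so $J\ge K/(4r)$. Also $Jr\le K/2$, which gives $m\ge n/2$ and, by \eqref{eq:sigmastandby}, $\sigma^2\le s/2+s/2$. From $r^2\le6\log^2(2+R)$ we get $\varepsilon\le16r^2/(sK)\le100/\Phi$. Hence $N\varepsilon\le1/8$.

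If $n\le s$, then $J\le n=R$, and we use the second bound of Lemma \ref{lem:extinct}. If $n>s$, then $2N/m\le\Phi/(200n)\le s^2/n=R$, and we use the first. In both cases
\[
\Prob(\hat p>0)\le(1+R)\,8^{-r}\le\frac{1+R}{(2+R)^2}\le\frac14 .\qedhere
\]
\end{proof}

Let $N^*(s,n)$ be the smallest positive integer such that $\E|\hat p/p-1|\le1/2$ for all $N\ge N^*(s,n)$ and all $n$-step models with $\sigma^2\le s$. Since $\Phi$ is bounded below, Theorems \ref{thm:n} and \ref{thm:low} determine it.

\begin{Theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for the IPS and for the IPS+M, and for all $s\ge1$ and $n\ge1$,
\[
c_1\,\Phi(s,n)\le N^*(s,n)\le c_2\,\Phi(s,n).
\]
In particular, $N^*(s,n)$ has order $sn/\log^2(2+n)$ when $n\le s$, and order $s^2$ when $n\ge s^2$.
\end{Theorem}

Taking $n=s$ in Theorem \ref{thm:low} has a consequence for the optimal potentials of \cite{CDGGopt}. Their asymptotic variance on this system is at most $s$, but with them, as with any other potentials, the IPS needs at least a constant times $s^2/\log^2s$ particles.

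\subsection{Two variants of the standby system}

The first variant shows that the terms $\sigma^2/\sqrt N$ in \eqref{eq:free} have the right order for large $N$ as well. It also explains why we did not state a mean square bound.

\begin{Proposition}
Fix integers $J,N\ge1$ and one of the two methods. Take suprema over all models with $\sigma^2\le2J$ and any number of steps. Then $\sup\Var(\hat p/p)=\infty$. If $N\ge J^2/4$, then
\[
\sup\,\E\Big|\frac{\hat p}p-1\Big|\ge\frac J{2\sqrt N},\qquad\sup\,\E\Big[\frac{\hat p}p\log\frac{\hat p}p\Big]\ge\frac J{4\sqrt N}.
\]
\end{Proposition}

\begin{proof}
Take $r=1$ and $\eta=J\sqrt{\varepsilon/2}\le1$. Give each of the $J$ types probability $\eta/J$. With the remaining probability, use a deterministic trajectory on which $h$ equals the failure probability of the other types. In the potentials, replace the factor $J$ by $J/\eta$. The computation leading to \eqref{eq:sigmastandby} gives $\sigma^2\le J+2\eta^2/(\varepsilon J)=2J$.

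Let $M=\hat p/p$. As $m\to\infty$, the particles selected at step $m-1$ have a single initial ancestor with probability tending to one. So, with probability tending to $\eta$, they all share one of the $J$ types. Given this event, $\E[M]=1$ and $\Prob(M>0)\le N\varepsilon$, and hence $\E[M^2]\ge1/(N\varepsilon)$. Since $\eta/\varepsilon\to\infty$ as $\varepsilon\to0$, the variance is unbounded.

For $\varepsilon=1/(2N)$ we have $\eta=J/(2\sqrt N)$ and $\liminf_{m}\Prob(M=0)\ge\eta/2$. It remains to note that $\E|M-1|=2\E[(1-M)_+]\ge2\Prob(M=0)$, and that $\E[M\log M]=\E[M\log M-M+1]\ge\Prob(M=0)$.
\end{proof}

The second variant has no rare transition. It shows that the $n^2$ particles required by \cite[Theorem 1.1]{Gol} are necessary up to logarithms, even with $C_{\rm act}=2$ and $C_\chi=3$.

\begin{Proposition}
For every power of two $J\ge2$, there is a model with $n$ of order $J\log^2J$, with $q_{k+1}\le2q_k$ and $\E[U_k]\,\E[q_k^2/U_k]\le4p^2$, on which the IPS returns $0$ with probability at least $3/4$ whenever $N\le J^2/8$.
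\end{Proposition}

\begin{proof}
Take $m=1$, $\varepsilon=J^{-2}$ and $r=\lceil\log(2+J)\rceil$. Replace each of the $Jr$ later steps by a block of $2\log_2J$ steps. A called valve tosses one fair coin per step of its block, and fails if all the coins show heads. Then $q_{k+1}\le2q_k$.

During a block, keep $U_k$ at its value at the start of the block. After $i<2\log_2J$ tosses we have $\E[U_k]\le2p$ and $\E[q_k^2/U_k]\le p+2^ip/J^2\le2p$.

The selections made within a block are independent of its tosses. So each of the $N$ trajectories at the end of the block shows a failure with probability at most $\varepsilon$. As in Lemma \ref{lem:extinct}, $\Prob(\hat p>0)\le J(N\varepsilon)^r\le J\,8^{-r}\le1/4$.
\end{proof}

\section{Conclusion}

Under assumption (A) and with multinomial selection, the asymptotic variance of the IPS or of the IPS+M gives a finite-sample guarantee. The population that this guarantee requires is $\Phi(s,n)$ up to constants, and it can be as large as the square of the asymptotic variance. Concentrated PDMPs attain this worst case. Memorization never worsens the guarantee, although it can increase the actual error at a given $N$.

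These are worst-case statements, and a particular model may need far fewer particles. They also presuppose a bound on $\sigma^2$, and do not provide a way to certify one from a run.

The loss comes from keeping the population fixed. If the constants $\gamma_k(1)$ are known and normalized to one, we may instead select a Poisson number of particles with mean $NW_k$ and give each the weight $1/N$. The conditional variance in Lemma \ref{lem:var} becomes $S_k/N$, so the relative variance is exactly $(\sigma^2+n)/N$, with $N$ particles per step on average. We do not know whether a method can reach this accuracy at a comparable total cost without knowing these constants.

\end{document}
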